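# Adaptation can square the time to stationarity: a sharp comparison of Standard and Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most common Adaptive MCMC algorithm tunes the scale of a random walk Metropolis proposal towards a prescribed acceptance rate, with gain $n^{-a}$ at step $n$. We determine how much this can delay convergence. Suppose that $0<a<1$, that the start is warm, and that the scale stays in a range where the Standard chain has relaxation time at most $T$. Then, for every target and every adaptation rule with this gain, the time to stationarity is $O(T^{1/a})$ for Student proposals and $O((T\log T)^{1/a})$ for Normal proposals. The usual coupling argument gives order $T^{2/a}$. The unmodified algorithm attains the exponent $1/a$ on targets with two distant, compactly supported modes, for acceptance benchmarks below $1/2$. On these targets it first settles on wrong mode weights, which we compute, and for Normal proposals we find the exact exponential order of its time to stationarity. For Student targets and Normal proposals, its polynomial order of convergence is at most $a$ times that of the Standard chain. The gain $1/\sqrt n$ can thus square the running time.

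**Keywords and phrases:** Adaptive MCMC, tuning parameter, mixing time, spectral gap, multimodal target, heavy tails.

**AMS Subject classification:** 60J22, 65C05, 65C40

## 1 Introduction

The random walk Metropolis algorithm samples from a density $\psi$ that is known up to a constant, and its speed depends on the scale of the proposal. Adaptive MCMC (AMCMC), introduced in [7], learns the proposal during the run. Basak and Biswas [3] studied a rule, which they attribute to P. Green, that raises the scale after an acceptance and lowers it after a rejection, with gain $1/\sqrt n$. They derived a diffusion limit, and their simulations favoured the Adaptive chain over the Standard one, notably for heavy tailed targets. They asked for a bound on the time to stationarity. They also asked whether combining adaptation with heavy tailed proposals helps on heavy tailed or multimodal targets.

Much is known about whether AMCMC converges; see [1, 6, 10, 12], and [14] for acceptance rate tuning without constraints. The quantitative comparison with a Standard chain that mixes in time $T$ is less complete. The coupling of [12], made quantitative in [5, Theorem 10], needs the gain to be small compared with $T^{-2}$. The same square appears in the Poisson equation method [10, Lemma 8]. For the gain $1/\sqrt n$ this means a wait of order $T^4$. The lower bounds of [5, 13] limit what adaptation can gain, but they do not show that it loses anything. Examples in which adaptation does harm, such as the two state chains in [1, 11], use specially constructed rules.

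In this paper we show that the right condition is that the gain be small compared with $T^{-1}$, up to a logarithm. For the gain $1/\sqrt n$ the results are as follows.

* From a warm start, while the scale stays in a range with relaxation time at most $T$, the error at time $n$ is $O(T/\sqrt n)$ for Student proposals. For Normal proposals there is an extra factor $\log T$. This holds for every target and every rule (Theorem 1).
* On two distant, compactly supported modes that call for different scales, the algorithm of [3] with benchmark below $1/2$ puts almost all of its mass on one mode, whatever the true weights. This lasts at least until time $T^{2-o(1)}$, where $T$ is the relaxation time of the correctly tuned Standard chain. We find the exact exponent (Theorem 2).
* Student proposals on the same targets give explicit wrong weights for $T\ll n\ll T^2$, and the correct law for $n\gg T^2$ (Theorem 3).
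* On the Cauchy target, the algorithm of [3] has total variation error at least $n^{-1/4-o(1)}$. With any fixed scale the error is at most $n^{-1/2+o(1)}$ (Theorem 4).

The upper bound comes from letting the scale be complex. The Metropolis operator then keeps half of its spectral gap, and Cauchy's formula controls its powers for all nearby scales at once. Perturbing a form analytically is a classical device [9], and the telescoping sum to which we apply it is in the spirit of [1].

Section 2 defines the chains and Section 3 proves the upper bound. Section 4 compares the Adaptive and Standard chains on bimodal and heavy tailed targets, and Section 5 concludes. Two longer derivations are in the Appendix.

## 2 Definition of the Adaptive and Standard chains

Let $\pi$ be a probability measure on $\mathbf R^d$ with density $\psi$. Let $q$ be either the standard Normal density or the spherical Student density with $\nu>0$ degrees of freedom. Fix a benchmark $p\in(0,1)$ and an exponent $a\in(0,1]$, and put $\gamma_n=n^{-a}$.

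**Algorithm A.** Fix $\theta_0>0$ and draw $X_0$. For $n\ge1$:

1. Propose $Y_n=X_{n-1}+\theta_{n-1}Z_n$, where the $Z_n$ are independent with density $q$.
2. With probability $\min\{1,\psi(Y_n)/\psi(X_{n-1})\}$ put $X_n=Y_n$ and $\xi_n=1$. Otherwise put $X_n=X_{n-1}$ and $\xi_n=0$.
3. Put $\log\theta_n=\log\theta_{n-1}+\gamma_n(\xi_n-p)$.

The algorithm of [3] is the case $d=1$, $a=1/2$ with Normal proposals.

Write $S_n=\log\theta_n$ and $q_s(y)=e^{-ds}q(e^{-s}y)$. The *Standard chain* with scale $e^s$ has kernel

$$P_sf(x)=f(x)+\int\big(f(y)-f(x)\big)\min\Big\{1,\frac{\psi(y)}{\psi(x)}\Big\}q_s(y-x)\,dy. \tag{2.1}$$

An *Adaptive chain* is any process $(X_n,S_n)$, adapted to a filtration $(\mathcal F_n)$, such that $S_0$ is deterministic, $X_n$ has conditional law $P_{S_{n-1}}(X_{n-1},\cdot)$ given $\mathcal F_{n-1}$, and $|S_n-S_{n-1}|\le\gamma_n$. Algorithm A is an example. The error at time $n$ is

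$$\Delta_n=\sup_A|P(X_n\in A)-\pi(A)|.$$

All distances between laws are in this total variation sense. Norms and inner products of functions are those of $L^2(\pi)$.

The Dirichlet form of $P_s$ is

$$\mathcal E_s(f)=\langle f-P_sf,f\rangle=\frac12\iint|f(y)-f(x)|^2\min\{\psi(x),\psi(y)\}\,q_s(y-x)\,dx\,dy.$$

The *relaxation time* $T(s)$ is the smallest constant such that $\|f\|^2\le T(s)\mathcal E_s(f)$ on the space $L^2_0$ of functions of mean zero.

**Remark 1.** The operator $P_s$ is positive semidefinite, as in [4]. Indeed $q_s$ is a mixture of centred Normal densities, so $q_s(y-x)$ is a positive definite kernel. So is $\min\{\psi(x),\psi(y)\}$, and rejection contributes a nonnegative multiplication operator. Consequently, if $X_0$ has a $\pi$-density of norm at most $M$ (a *warm start*), the Standard chain satisfies $\Delta_n\le Me^{-n/T(s)}$.

The letters $c,C$ denote positive constants that may change from line to line.

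## 3 Main Theorem

Throughout this section $T\ge2$, and

$$K=\log T\ \text{ for Normal proposals},\qquad K=1\ \text{ for Student proposals}.$$

Constants depend only on $d$, $\nu$ and $a$. In particular they do not depend on the target.

**THEOREM 1.** *Let $\psi$ be any density on $\mathbf R^d$, and let $I$ be an interval on which $T(s)\le T$. Every Adaptive chain whose initial $\pi$-density has norm at most $M$ satisfies, for $n\ge CKT\log T$,*

$$\Delta_n\le \frac{CKT}{n^a}+CMe^{-n/(32T)}+P\big(S_k\notin I\text{ for some }k\in[n/2,n]\big).$$

The last term vanishes if the scale is constrained to $I$. In Section 4 we show that it is negligible for Algorithm A on bimodal targets. The proof of the theorem needs two lemmas.

**LEMMA 1.** *There is $c>0$ such that, with $r=c/K$, the following holds. For real $s$ and complex $z$ with $|z-s|\le r$, define $P_z$ by analytic continuation of $q_s$ in (2.1). Then $P_z$ maps $L^2_0$ into itself with norm at most $1+1/(8T)$. If $T(s)\le T$, this norm is at most $1-1/(2T)$.*

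*Proof.* We first show that

$$|q_z-q_s|\le\tfrac14q_s+b,\qquad\text{where } b\ge0\text{ is even and }\int b\le\frac1{16T}. \tag{3.1}$$

Write $\zeta=z-s$ and $w=e^{-s}y$. For Student proposals,

$$\frac{q_z(y)}{q_s(y)}=e^{-d\zeta}\Big(1+(e^{-2\zeta}-1)\frac{|w|^2}{\nu+|w|^2}\Big)^{-(d+\nu)/2}.$$

This tends to 1 uniformly in $w$ as $\zeta\to0$, so we may take $b=0$.

For Normal proposals the logarithm of the ratio is $-d\zeta+|w|^2(1-e^{-2\zeta})/2$. Its modulus is at most $r(d+2|w|^2)$ when $r\le1/8$. Hence the integral of $|q_z-q_s|$ over $\{|w|^2>C_1\log T\}$ is at most $CT^{-C_1/8}$. This is at most $1/(16T)$ if $C_1$ is large. On the complementary set the ratio is within $1/4$ of 1 if $c$ is small. This proves (3.1).

By symmetry,

$$\langle(P_s-P_z)f,g\rangle=\frac12\iint(f(y)-f(x))\overline{(g(y)-g(x))}\min\{\psi(x),\psi(y)\}(q_z-q_s)(y-x)\,dx\,dy.$$

Taking $g=1$ shows that $P_z$ preserves $L_0^2$. Now let $f,g\in L^2_0$ have norm 1. By (3.1), Remark 1 and the Cauchy–Schwarz inequality,

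$$\begin{aligned}|\langle P_zf,g\rangle|&\le\langle P_sf,f\rangle^{1/2}\langle P_sg,g\rangle^{1/2}+\tfrac14\mathcal E_s(f)^{1/2}\mathcal E_s(g)^{1/2}+2\textstyle\int b\\&\le\big(1-\tfrac34\mathcal E_s(f)\big)^{1/2}\big(1-\tfrac34\mathcal E_s(g)\big)^{1/2}+\frac1{8T}.\end{aligned}$$

Both bounds follow. ∎

We next split the law of $X_k$ according to the value of the scale. Put $h=r/8$ and $\chi_j(s)=(1-|s/h-j|)^+$ for $j\in\mathbf Z$, so that $\sum_j\chi_j=1$. Let $\rho_{k,j}$ be the $\pi$-density of the measure $E[\chi_j(S_k);X_k\in\cdot\,]$, and define

$$N_k=\sum_j\|\rho_{k,j}\|,\qquad V_k=\sum_j\|\rho_{k,j}-\pi(\rho_{k,j})\|.$$

Then $\Delta_k\le V_k$ and $1\le N_k\le1+V_k$.

These quantities are finite after a warm start. Indeed $S_k$ is bounded for each $k$, and since $q$ is radially decreasing we have, as kernels,

$$P_s\le \mathrm{Id}+e^{d(s'-s)}P_{s'}\qquad(s\le s'). \tag{3.2}$$

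**LEMMA 2.** *Consider an Adaptive chain run from time $m$, with $S_m$ a bounded random variable and $N_m<\infty$.*

(i) *If $K\gamma_m\le c$, then $N_n\le CN_m\exp\big(\frac{n-m}{8T}+CK\sum_{k=m+1}^n\gamma_k\big)$.*

(ii) *Suppose that $KT\gamma_m\le c$, that $T(s)\le T$ on $I$, and that $S_k\in I$ for $m\le k\le n$. Then*
$$\Delta_n\le CN_me^{-(n-m)/(4T)}+CKT\gamma_m.$$

*Proof.* Put $\beta=1+1/(8T)$ in case (i) and $\beta=1-1/(2T)$ in case (ii). Choose a point $\sigma_j$ in the support of $\chi_j$. In case (ii) we keep only those $j$ for which this support meets $I$, and we choose $\sigma_j\in I$.

Let $f_j\in L_0^2$ be bounded real functions with $\|f_j\|\le1$, and set

$$F_t(x,s)=\sum_j\chi_j(s)P_s^tf_j(x).$$

For every $x$, the function $z\mapsto P_z^tf_j(x)$ is holomorphic near the disc $|z-\sigma_j|\le r$. Let $G_{t,j}(x)$ be the mean of its modulus over the boundary circle. Lemma 1 gives $\|G_{t,j}\|\le\beta^t$. Cauchy's formula gives

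$$|P_s^tf_j(x)|+r\,|\partial_sP_s^tf_j(x)|\le CG_{t,j}(x)\qquad(|s-\sigma_j|\le r/2).$$

We may assume $\gamma_m\le h$. If $\chi_j$ is nonzero at $S_k$ or at $S_{k-1}$, then both points lie within $2h$ of $jh$, and so within $r/2$ of $\sigma_j$. Therefore

$$|F_t(X_k,S_k)-F_t(X_k,S_{k-1})|\le CK\gamma_k\sum_j\sum_{|i-j|\le2}\chi_i(S_k)\,G_{t,j}(X_k).$$

By Cauchy–Schwarz, the expectation of the right side is at most $CK\gamma_k\beta^tN_k$. In the same way $|EF_t(X_m,S_m)|\le C\beta^tN_m$.

Since $E[F_t(X_k,S_{k-1})\mid\mathcal F_{k-1}]=F_{t+1}(X_{k-1},S_{k-1})$, we have

$$EF_0(X_n,S_n)=EF_{n-m}(X_m,S_m)+\sum_{k=m+1}^nE\big[F_{n-k}(X_k,S_k)-F_{n-k}(X_k,S_{k-1})\big].$$

The supremum of the left side over the $f_j$ is $V_n$. Hence

$$V_n\le C\beta^{n-m}N_m+CK\sum_{k=m+1}^n\gamma_k\beta^{n-k}N_k. \tag{3.3}$$

For (i), use $N_n\le1+V_n$, move the term $k=n$ to the left side, and apply Gronwall's inequality to $\beta^{-(n-m)}N_n$.

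For (ii), put $\beta_1=1-1/(4T)$ and

$$A=\max_{m\le k\le n}\frac{V_k}{N_m\beta_1^{k-m}+KT\gamma_m}.$$

We have $\sum_t\beta^t=2T$ and $\sum_t(\beta/\beta_1)^t\le4T$. So (3.3), applied at each time up to $n$ with $N_k\le1+V_k$, gives $A\le C+CKT\gamma_mA$. If $c$ is small, then $A\le2C$. ∎

*Proof of Theorem 1.* We may assume that $KTn^{-a}$ is below a small constant, since otherwise the bound is trivial. Put $m=\lceil n/2\rceil$. Let $m_0=O(K^{1/a})$ be the first time from which Lemma 2(i) applies.

Up to time $m_0$ we have $|S_k-S_0|\le m_0$, so (3.2) gives $N_{m_0}\le Me^{Cm_0^2}$. By Lemma 2(i),

$$N_m\le CM\exp\Big(\frac n{16T}+Cm_0^2+CK\sum_{k\le n}\gamma_k\Big)\le CM\exp\Big(\frac{3n}{32T}\Big).$$

For $a<1$, the last step uses $\sum_{k\le n}\gamma_k\le Cn^{1-a}$ and $K^{2/a}T\le C(KT)^{1/a}$. For $a=1$ it uses $n\ge CKT\log T$.

Now modify the chain from time $m$ on. If $S_m\notin I$, replace it by a fixed point of $I$ and keep it there. This at most doubles $N_m$. If the log scale would leave $I$ later, freeze it at its last value in $I$. The modified chain agrees with the original one up to time $n$, except on the event in the theorem. Lemma 2(ii), applied to the modified chain, completes the proof. ∎

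## 4 Comparison between Adaptive and Standard MCMC

From now on $d=1$, $0<a<1$, and the Adaptive chain is Algorithm A with no constraint on its scale.

### 4.1 Two modes, Normal proposals

In Sections 4.1 and 4.2 we assume $p<1/2$. Let $\psi_1$ and $\psi_2$ be unimodal densities supported on $[-L_1,0]$ and $[0,L_2]$, continuous and positive on these closed intervals. Given positive weights with $w_1+w_2=1$, the target is

$$\psi(x)=w_1\psi_1(x)+w_2\psi_2(x-D),\qquad D\to\infty.$$

The two modes are $M_1=[-L_1,0]$ and $M_2=[D,D+L_2]$, and $\pi_i=\pi(\cdot\mid M_i)$. A *switch* is a move from one mode to the other. We fix $\theta_0$ and assume that the $\pi$-density of $X_0$ is bounded uniformly in $D$. For instance, $X_0$ may have law $\pi$. Constants may now depend on all the fixed data, but not on $D$ or $n$.

The stationary acceptance rate of the Standard chain for $\psi_i$ alone is

$$A_i(s)=E\int_0^\infty\big(\mathrm{length}\{\psi_i>t\}-e^s|Z_1|\big)^+dt.$$

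It decreases strictly and continuously from 1 to 0. Let $s_i$ solve $A_i(s_i)=p$, and **assume that $s_1<s_2$**. This holds, for example, for uniform modes with $L_1<L_2$.

The stationary acceptance rate for $\psi$ tends to $\bar A=w_1A_1+w_2A_2$. Let $\bar s\in(s_1,s_2)$ solve $\bar A(\bar s)=p$. Thus $e^{\bar s}$ is the scale that the algorithm is meant to learn.

**THEOREM 2.** *In this setting, with Normal proposals, put $H(s)=e^{-2s}/2$ and*

$$U=\max\{H(s_1),\,H(\bar s)/a\}.$$

*As $D\to\infty$:*

(i) *$D^{-2}\log T(s)\to H(s)$ for every $s$.*

(ii) *If $D^{-2}\log n\to u\in(H(s_2),U)$, then $P(X_n\in M_2)\to0$.*

(iii) *If $u>U$, then $\sup\{\Delta_n:n\ge e^{uD^2}\}\to0$.*

The Adaptive chain therefore needs $e^{(U+o(1))D^2}$ steps, which is at least $T(\bar s)^{1/a-o(1)}$. For $a=1/2$ and uniform modes with $L_1<L_2\le\sqrt2L_1$, it needs $T(\bar s)^{2+o(1)}$ steps. Part (ii) holds even if $w_2=0.99$.

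The next lemma says that the scale tunes itself to the mode that the chain currently occupies. It holds for both kinds of proposal and is proved in Section 6.1.

**LEMMA 3.** *Let $0<\varepsilon<1/4$. The following hold for all large $D$.*

(i) *There is an integer $B$, independent of $D$, such that for all large $j$, if $X_j\in M_i$ and $S_j\in[s_1-1,s_2+1]$, then the law of $X_{j+B}$ given $\mathcal F_j$ is within $\varepsilon$ of $\pi_i$.*

(ii) *With probability at least $1-C\exp(-cm^{a/4})$, for all $l\ge k\ge m$,*

$$s_1-\varepsilon\le S_k\le s_2+\varepsilon, \tag{4.1}$$

*and, whenever $X_k,\dots,X_{l-1}\in M_i$,*

$$|S_l-s_i|\le\max\Big\{\varepsilon,\ |S_k-s_i|+k^{-a/2}-c\sum_{j=k+1}^l\gamma_j\Big\}. \tag{4.2}$$

*Proof of Theorem 2.*

**Step 1: switching probabilities.** Put $\tau(s)=D^2e^{D^2H(s)}$, and let $s$ range over a compact interval. A switch needs a jump of length at least $D$, so

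$$P_s(x,\text{other mode})\le CD/\tau(s). \tag{4.3}$$

Conversely, with probability at least $c/D$ the chain moves to within $1/D$ of the inner end of its mode. From there it crosses with probability at least $cD^{-1}e^{-D^2H(s)}$. So from any point,

$$P(\text{a switch within two steps})\ge c/\tau(s). \tag{4.4}$$

This remains true if $s$ changes by $O(D^{-2})$ between the two steps.

One further step gives $P_s^3(x,\cdot)\ge c\,\pi/\tau(s)$, whence $T(s)\le C\tau(s)$. Testing the Dirichlet form on the indicator of $M_1$ and using (4.3) gives $T(s)\ge c\tau(s)/D$. This proves (i).

In the rest of the proof $n\ge e^{cD^2}$. At times in $[n/4,2n]$ the gain lies between $n^{-a}/2$ and $4n^{-a}$. We apply Lemma 3 with $m=\lfloor n/4\rfloor$ and argue up to the first time that (4.1) or (4.2) fails. Any attempt below that is interrupted by such a failure is counted as a success. This changes the final probabilities by $o(1)$.

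**Step 2: scales at which the chain mixes.** Fix $\eta>0$. We claim that there are constants $L$ and $c_1$ with the following property. Suppose that $\sigma\in[s_1-2\varepsilon,s_2+\varepsilon]$ satisfies $D^2\tau(\sigma)\le c_1n^a$, and put $b=\lceil L\tau(\sigma)\rceil$. If $S_k\ge\sigma-D^{-2}$, then given $\mathcal F_k$:

* $S$ moves by at most $4bn^{-a}\le D^{-2}$ during the next $b$ steps;
* the law of $X_{k+b}$ is within $\eta$ of $\pi$;
* the mean increment satisfies

$$\Big|E(S_{k+b}-S_k\mid\mathcal F_k)-(\bar A(S_k)-p)\sum_{j=k+1}^{k+b}\gamma_j\Big|\le\eta\sum_{j=k+1}^{k+b}\gamma_j. \tag{4.5}$$

The first statement holds if $Lc_1\le1/8$. For the others, note that acceptance probabilities are bounded below. So the first acceptance after time $k$ occurs within $\sqrt b$ steps with probability $1-o(1)$. Given the time of that acceptance, the scale is deterministic and the position has a bounded $\pi$-density. Apply Lemma 2(ii) from that time, with $T=C\tau(\sigma)$ and $K\le CD^2$. For $b/\sqrt L\le t\le b$, the law of $X_{k+t}$ is then within $Ce^{-c\sqrt L}+Cc_1+o(1)$ of $\pi$. Acceptance probabilities are uniformly Lipschitz in $s$, so the claim follows by taking $L$ large and then $c_1$ small.

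Define the critical level $s_c$ by

$$D^2\tau(s_c)=c_1n^a,\qquad\text{so that}\qquad H(s_c)=aD^{-2}\log n+o(1).$$

**Step 3: scales below the critical level.** Consider a stay in $M_i$ during which $S\le s_c+2D^{-2}$ and $|S-s_i|>\varepsilon$. By (4.1) and (4.2), it lasts at most $Cn^a$ steps, and $S$ spends at most $Cn^a/D^2$ of them in each interval of length $D^{-2}$. The bound (4.3) decreases geometrically from one such interval to the next one below. Hence the conditional switching probabilities $h_k$ along the stay satisfy

$$\sum_kh_k\le\frac{Cn^a}{D^2}\cdot\frac{D}{\tau(s_c)}\le CD.$$

The indicator that no switch has occurred, divided by $\prod(1-h_k)$, is a martingale of mean one. So with probability at least $e^{-CD}$, no switch occurs before one of the two conditions on $S$ ends.

**Step 4: proof of (ii).** Suppose first that $u<H(\bar s)/a$. Then $\lim s_c>\bar s$, and we can choose $\eta$ so that $\bar A-p\le-2\eta$ above $s_c-D^{-2}$. Choose $\varepsilon$ and $v$ with

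$$\max\{au,H(s_2-\varepsilon)\}<v<\min\{u,H(s_1+\varepsilon)\},$$

and put $\ell=n^a+\tau(s_2-\varepsilon)$. We show that from any state the chain reaches the set

$$\{X\in M_1,\ S\le s_c+D^{-2}\} \tag{4.6}$$

within $C\ell$ steps, with probability at least $c$.

If $S>s_c$, use Step 2 with $\sigma=s_c$ and observe the chain every $b$ steps. By (4.5), optional stopping and Markov's inequality, $S$ enters $[s_c-D^{-2},s_c]$ within $Cn^a$ steps with probability at least $1/2$. After $b$ more steps the chain is in (4.6) with probability at least $w_1-\eta$, which we may take to be positive.

If $S\le s_c$ and $X\in M_1$, the chain is already in (4.6). If $S\le s_c$ and $X\in M_2$, then by (4.2) a stay of $Cn^a$ steps in $M_2$ brings $S$ above $s_2-\varepsilon$ for the rest of the stay. By (4.4), a switch therefore occurs within $C\ell$ steps with probability at least $1/2$. At the switch, either the chain is in (4.6) or $S>s_c$, which is the first case.

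Starting from (4.6), Step 3 and (4.2) show that with probability at least $e^{-CD}$ the chain reaches

$$\{X\in M_1,\ |S-s_1|\le\varepsilon\} \tag{4.7}$$

within $Cn^a$ steps. Thus, whatever the past, an attempt of length $C\ell$ reaches (4.7) with probability at least $e^{-CD}$. The interval $[n-e^{vD^2},n]$ contains $e^{cD^2}$ successive attempts, so one of them succeeds with probability $1-o(1)$.

After that, (4.2) keeps $S$ below $s_1+\varepsilon+D^{-2}$ until the next switch. By (4.3), the probability of a switch before time $n$ is at most $CDe^{vD^2}/\tau(s_1+\varepsilon)$, which tends to 0.

It remains to treat $H(\bar s)/a\le u<H(s_1)$. Run the same argument at the earlier time $\lfloor e^{u_1D^2}\rfloor$, where $H(s_2)<u_1<H(\bar s)/a$, and take $\varepsilon$ so small that $H(s_1+\varepsilon)>u$. Once the chain is in (4.7), it leaves $M_1$ before time $n$ with probability at most $CDn/\tau(s_1+\varepsilon)\to0$.

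**Step 5: proof of (iii).** Choose $\varepsilon$ so small that

$$s_1+2\varepsilon<\bar s<s_2-\varepsilon,\qquad H(s_1-\varepsilon)<u,\qquad H(\bar s-2\varepsilon)<au.$$

Choose $\eta$ so that $\bar A-p\ge2\eta$ below $\bar s-\varepsilon/2$. The estimates that follow are uniform in $n\ge e^{uD^2}$. Put $\sigma=\max\{s_c,s_1-2\varepsilon\}$, so that $\sigma\le\bar s-2\varepsilon$.

Suppose that $S<\sigma$. By (4.1) this forces $\sigma=s_c$. By (4.4), the chain visits $M_2$ within $C\tau(s_1-\varepsilon)$ steps with probability at least $1/2$. If $S$ is then still below $\sigma$, Step 3 takes it to $\sigma$ within $Cn^a$ steps, with probability at least $e^{-CD}$.

Once $S\ge\sigma$, observe the chain every $b$ steps, as in Step 2. On the interval $[\sigma-D^{-2},\bar s-\varepsilon/2]$, the increments of $S$ are bounded by $4bn^{-a}$ and have conditional mean at least $\eta bn^{-a}/2$. So the mean time to exit this interval is at most $Cn^a$. By Hoeffding's lemma,

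$$e^{-\lambda S},\qquad\lambda=cn^a/b, \tag{4.8}$$

is a supermartingale until the exit. The probability of exiting downwards is thus at most $e^{-\lambda/D^2}\le e^{-4c}$. Hence $S$ exceeds $\bar s-\varepsilon/2$ within $Cn^a$ steps, with probability bounded below.

Each attempt to exceed $\bar s-\varepsilon/2$ takes $C(n^a+\tau(s_1-\varepsilon))$ steps and succeeds with probability at least $e^{-CD}$. There are at least $e^{cD^2}$ attempts in $[n/4,n/2]$, so one succeeds with probability $1-o(1)$.

Now use Step 2 and (4.8) again, with $\bar s-2\varepsilon$ in place of $\sigma$. For this choice $\lambda\ge n^c$. A downcrossing of $[\bar s-\varepsilon,\bar s-\varepsilon/2]$ that begins at a given time has probability at most $e^{-\lambda\varepsilon/4}$. We sum over the at most $n$ starting times and use (4.1). With probability $1-o(1)$,

$$S_k\in I:=[\bar s-\varepsilon,s_2+\varepsilon]\qquad\text{for all }k\in[n/2,n].$$

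Theorem 1 with $T=C\tau(\bar s-\varepsilon)$ now gives $\Delta_n\to0$. ∎

**Remark 2.** Applying (ii) to times in $[n/D,n]$ shows that the fraction of the first $n$ steps spent in $M_2$ also tends to zero in probability. When $H(s_1)<u<U$, (4.1) and (4.4) show that the number of switches nevertheless tends to infinity. So frequent movement between the modes does not show that an Adaptive chain has found their weights.

### 4.2 Two modes, heavy tailed proposals

Student proposals reduce the relaxation time to a power of $D$. The cost of adaptation remains.

**THEOREM 3.** *In the setting of Section 4.1, with Student proposals, $T(s)\asymp D^{1+\nu}$ locally uniformly in $s$. As $D\to\infty$:*

(i) *If $n/D^{1+\nu}\to\infty$ and $n/D^{(1+\nu)/a}\to0$, then*

$$P(X_n\in M_i)\to\frac{w_ie^{-\nu s_i}}{w_1e^{-\nu s_1}+w_2e^{-\nu s_2}}\ne w_i.$$

(ii) *If $n/D^{(1+\nu)/a}\to\infty$, then $\Delta_n\to0$.*

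*Proof.* Let $\delta=q(D)\asymp D^{-1-\nu}$. For $s$ in a compact set, the probability of a switch from $x\in M_i$ is $\delta(e^{\nu s}g_i(x)+o(1))$, uniformly. Here

$$g_i(x)=\int_{M_{3-i}}\min\{1,\psi(y)/\psi(x)\}\,dy.$$

These functions are bounded, and

$$\pi_i(g_i)=G/w_i,\qquad G=\iint\min\{w_1\psi_1(x),w_2\psi_2(y)\}\,dx\,dy>0.$$

The indicator of $M_1$ gives $T(s)\ge c/\delta$, and the bound $P_s(x,\cdot)\ge c\delta\pi$ gives $T(s)\le C/\delta$. Part (ii) follows from Theorem 1 and (4.1).

For (i), apply Lemma 3 with $m=\lfloor n/4\rfloor$. The exceptional probability is $o(\delta)$. Let $k\in[n/2,n]$. The probability of a switch in the $C_\varepsilon n^a$ steps before $k$ is $O(\delta n^a)=o(1)$. So by (4.2), with probability $1-o(1)$, $S_{k-B}$ is within $\varepsilon$ of $s_i$, where $M_i$ is the mode occupied at time $k-B$. By Lemma 3(i), the conditional law of $X_k$ is within $\varepsilon$ of $\pi_i$.

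Therefore $\mu_k=P(X_k\in M_1)$ satisfies, uniformly in $k$,

$$\mu_{k+1}-\mu_k=\delta G\Big((1-\mu_k)\frac{e^{\nu s_2}}{w_2}-\mu_k\frac{e^{\nu s_1}}{w_1}+O(\varepsilon)+o(1)\Big).$$

Since $n\delta\to\infty$, the value $\mu_n$ is within $O(\varepsilon)+o(1)$ of the fixed point of the linear part. That fixed point is the stated limit. Let $\varepsilon\to0$. ∎

**Remark 3.** For Student proposals, Theorem 3 shows that the order $T^{1/a}$ given by Theorem 1 is exact. For Normal proposals, Theorem 2 with $s_2-s_1$ small shows that the exponent $1/a$ cannot be lowered.

### 4.3 Heavy tailed targets

We return to Normal proposals and allow any $p\in(0,1)$. The cases $\kappa=1,2$ below are the heavy tailed targets simulated in [3].

**THEOREM 4.** *Let $\psi$ be the Student density with $\kappa>0$ degrees of freedom. Fix the starting point $X_0$ and let $\varepsilon>0$. The Standard chain with any scale satisfies $\Delta_n=o(n^{-\kappa/2+\varepsilon})$. Algorithm A with $0<a<1$ satisfies*

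$$\Delta_n\ge c\,n^{-a\kappa/2-\varepsilon}\qquad\text{for all large }n.$$

Far in the tail almost every proposal is accepted, so the scale grows and the chain leaves too soon. The following lemma, proved in Section 6.2, makes this precise. Write $\langle x\rangle=(\kappa+x^2)^{1/2}$.

**LEMMA 4.** *Let $\max\{2,\kappa\}<r<\kappa+2$.*

(i) *For each $s$, the function $V(x)=\langle x\rangle^r$ satisfies $P_sV\le V-cV^{1-2/r}+C1_{[-C,C]}$.*

(ii) *Algorithm A satisfies $E\langle X_n\rangle^r\le Cn^a$.*

*Proof of Theorem 4.* We use [8, Theorem 3.6]: if an irreducible aperiodic chain satisfies $PV\le V-cV^\alpha+C1_A$, with $V\ge1$ finite, $A$ petite and $0<\alpha<1$, then its total variation error from each point is $o(n^{-\alpha/(1-\alpha)})$. Compact sets are petite here. So Lemma 4(i) gives the error $o(n^{1-r/2})$ for the Standard chain.

For Algorithm A, Lemma 4(ii) gives, for $L\ge1$,

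$$\Delta_n\ge\pi(|x|>L)-P(|X_n|>L)\ge cL^{-\kappa}-Cn^aL^{-r}.$$

Take $L^{r-\kappa}$ to be a large multiple of $n^a$. Then $\Delta_n\ge cn^{-a\kappa/(r-\kappa)}$. Both claims follow by taking $r$ close to $\kappa+2$. ∎

## 5 Conclusion

An Adaptive chain with gain $\gamma_n$ can change its scale appreciably in about $1/\gamma_n$ steps. Theorem 1 says that, from a warm start, the chain is accurate once the Standard chains at the scales in use mix within that time, up to a logarithm. Theorems 2 and 3 show that before then the algorithm can tune itself separately to each mode, which distorts the weights. Theorem 4 shows the same effect in a heavy tail.

Adaptation still repairs a badly chosen initial scale, as the simulations in [3] illustrate. The results here concern the cost of continuing to adapt. By Theorem 1, with gain $1/n$ that cost is at most a power of $\log T$, as long as the scale stays in $I$.

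We have not decided whether the factor $\log T$ is needed for Normal proposals, and we have not proved an upper bound matching Theorem 4 for Algorithm A.

## 6 Appendix

### 6.1 Proof of Lemma 3

Extreme scales are handled as in [14]. Uniformly in $x$ and $D$, the acceptance probability is at least $1/2-o(1)$ as $s\to-\infty$, and it is at most $Ce^{-s}$ for all $s$. Since $p<1/2$, there is a compact interval $J\supset[s_1-1,s_2+1]$ such that the acceptance probability is at least $p+c$ for $s\le\min J+1$ and at most $p-c$ for $s\ge\max J-1$.

For $s\in J$, the Metropolis kernel of $\pi_i$ dominates $c\pi_i$. On $M_i$ it differs from $P_s$ by $o(1)$ in total variation as $D\to\infty$. Also $s\mapsto P_s(x,\cdot)$ is uniformly Lipschitz. So for $S_j\in J$ and $X_j\in M_i$, the law of $X_{j+B}$ given $\mathcal F_j$ is within

$$(1-c)^B+B\,o(1)+CB^2\gamma_j$$

of $\pi_i$. This proves (i).

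Let $M_{i(j)}$ be the mode containing $X_j$, and put $B'=B+1$ and $\hat A_j=E(\xi_{j+B'}\mid\mathcal F_j)$. By increasing $B$, we can make $\hat A_j$ as close as we like to $A_{i(j)}(S_j)$ when $S_j\in J$ and $j,D$ are large. Together with the choice of $J$, this gives $c_2>0$ such that

$$\hat A_j-p\le-2c_2\ \text{ if }S_j\ge s_{i(j)}+\varepsilon/2,\qquad\hat A_j-p\ge2c_2\ \text{ if }S_j\le s_{i(j)}-\varepsilon/2.$$

Along each residue class of $j$ modulo $B'$, the terms $\gamma_{j+B'}(\xi_{j+B'}-\hat A_j)$ are martingale differences. Apply Hoeffding's exponential supermartingale, with parameter $8c_2/\gamma_k$, to each class and each sign. Outside an event of probability $C\exp(-ck^{a/2})$,

$$\Big|\sum_{j=k}^{l-1}\gamma_{j+B'}(\xi_{j+B'}-\hat A_j)\Big|\le\tfrac12k^{-a/2}+c_2\sum_{j=k}^{l-1}\gamma_{j+B'}\qquad\text{for all }l\ge k.$$

This holds for all $k\ge\sqrt m$ with probability at least $1-C\exp(-cm^{a/4})$. We may assume that $m$ is large.

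The increment $S_l-S_k$ differs from $\sum_{j=k}^{l-1}\gamma_{j+B'}(\xi_{j+B'}-p)$ by at most $2B'\gamma_k$. So if $S_j\ge s_{i(j)}+\varepsilon/2$ for all $j\in[k,l)$, then

$$S_l\le S_k+k^{-a/2}-c\sum_{j=k+1}^l\gamma_j. \tag{6.1}$$

During a stay in $M_i$, apply (6.1) from just after the last time at which $S_j<s_i+\varepsilon/2$, or from $k$ if there is no such time. This gives

$$S_l\le\max\Big\{s_i+\varepsilon,\ S_k+k^{-a/2}-c\sum_{j=k+1}^l\gamma_j\Big\}.$$

The lower bound is symmetric, and (4.2) follows.

The same upper bound holds with $s_2$ in place of $s_i$ whatever modes are visited, and so does the lower bound with $s_1$. Take $k=\lceil\sqrt m\rceil$. Then $|S_k|=O(m^{(1-a)/2})$, while $\sum_{j=k+1}^m\gamma_j\asymp m^{1-a}$. This proves (4.1). ∎

### 6.2 Proof of Lemma 4

Put $y=\langle x\rangle/\theta$ and $R=\langle x+\theta Z\rangle/\langle x\rangle$, where $Z$ is standard Normal. Then $|R-1|\le|Z|/y$. The acceptance probability $\alpha=E\min\{1,R^{-\kappa-1}\}$ therefore tends to 1 as $y\to\infty$. Bounding the proposal density by $C/\theta$ gives $\alpha\le Cy$.

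#### 6.2.1 Drift at a fixed scale

Let $r\le t<\kappa+2$, and let $\Lambda$ be the mean increment of $\langle X\rangle^t$ at scale $\theta$. Then

$$\Lambda=\langle x\rangle^tEg(R),\qquad g(R)=(R^t-1)\min\{1,R^{-\kappa-1}\}.$$

Since $-1\le g(R)\le R$,

$$\Lambda\le\theta^t(y^t+y^{t-1}). \tag{6.2}$$

Put $b=x/\langle x\rangle$. On the event $|Z|\le y/2$,

$$R-1=\frac{bZ}y+\frac{(1-b^2)Z^2}{2y^2}+O\Big(\frac{|Z|^3}{y^3}\Big),$$

$$g(R)=t(R-1)+\frac{t(t-1)}2(R-1)^2-t(\kappa+1)\big((R-1)^+\big)^2+O(|R-1|^3).$$

The complementary event contributes $O(y^{-3})$ to the expectations. So, uniformly in $x$ as $y\to\infty$,

$$\Lambda=\frac t2\,\theta^ty^{t-2}\big\{1-b^2(\kappa+3-t)+O(1/y)\big\}. \tag{6.3}$$

Since $t<\kappa+2$, there is $x_1$ such that the bracket is at most $-c$ when $|x|\ge x_1$ and $y$ is large. Taking $t=r$ proves (i).

#### 6.2.2 A joint Lyapunov function

Now fix $t\in(r,\kappa+2)$ and put $\eta=t-r\in(0,2)$. As in [2], we add a function of the position to a function of the scale divided by the gain. For a large constant $N$, let

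$$B=(\log N)^{-1/2},\qquad\varphi=\min\{1/y,N\},\qquad W_n(x,\theta)=\theta^r\big(\gamma_{n+1}^{-1}+y^t-B\varphi\big).$$

For large $n$ we have $W_n\ge\theta^r(1+y^t)\ge\langle x\rangle^r$. We bound the mean increment of each of the three terms from time $n$ to time $n+1$. Write $\gamma=\gamma_{n+1}$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $(x,\theta)$.

*First term.* Since $a<1$, we have $\gamma_{n+2}^{-1}-\gamma_{n+1}^{-1}\to0$. The mean increment is therefore $\theta^r\{r(\alpha-p)+o(1)\}$.

*Second term.* This term equals $\theta^{-\eta}\langle x\rangle^t$. The position changes only on acceptance, so the mean increment is

$$e^{-\eta\gamma(1-p)}\theta^{-\eta}\Lambda-\gamma\theta^ry^t\{\eta(\alpha-p)+o(1)\}.$$

*Third term.* The change of scale contributes $o(1)\theta^r$. At a fixed scale, the mean increment of $\varphi$ is

$$E[\varphi(\text{proposal});\text{accepted}]-\alpha\varphi,$$

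and $\alpha\varphi\le C$. So the third term always has mean increment at most $(CB+o(1))\theta^r$.

There is a better bound when $y$ lies in a fixed interval $[y_0,y_1]\subset(0,\infty)$ and $\theta$ is large, depending on $N$. Proposals $z\in[\theta/N,y_0\theta/2]$ are then always accepted, have density at least $c/\theta$, and satisfy $\varphi\ge\theta/(2z)$. Integrating over $z$ shows that the third term has mean increment at most

$$-(c\sqrt{\log N}-C)\,\theta^r, \tag{6.4}$$

where $c$ and $C$ do not depend on $N$.

#### 6.2.3 Summing the three terms

We choose $y_1$ large, $y_0$ small, then $N$ large, and finally $n$ large. We claim that the total mean increment is at most

$$-c(\theta^r+\gamma\theta^ry^t)+C. \tag{6.5}$$

* Let $y\ge y_1$. Then $\alpha-p\ge(1-p)/2$, so the second term supplies $-c\gamma\theta^ry^t$. The first and third terms together contribute at most $(r+1)\theta^r$. If $|x|\ge x_1$, then (6.3) and $t>2$ give $\theta^{-\eta}\Lambda\le-(r+3)\theta^r$. If $|x|<x_1$, then $\theta$ is bounded and $\theta^{-\eta}\Lambda\le C\theta^{2-\eta}\le C$.
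* Let $y\le y_0$. Then $\alpha\le p/2$. By (6.2), the total is at most $\theta^r\{-rp/2+y_0^t+y_0^{t-1}+CB+o(1)\}\le-c\theta^r$.
* Let $y_0<y<y_1$. By (6.2), the first two terms contribute at most $C\theta^r$, with $C$ independent of $N$. For large $\theta$, (6.4) makes the total at most $-\theta^r$. For bounded $\theta$ the total is bounded.

In the last two cases $y$ is bounded, so (6.5) holds in all three. It follows that, for large $n$,

$$EW_{n+1}(X_{n+1},\theta_{n+1})\le(1-c\gamma_{n+1})\,EW_n(X_n,\theta_n)+C.$$

These expectations are finite, because $|S_n|$ is bounded for each $n$ and the proposals are Normal. Since $\gamma_n$ decreases, induction gives $EW_n(X_n,\theta_n)\le C/\gamma_n$. This proves (ii). ∎
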